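# A Sharp Threshold for Learning Ranking Supermartingales of Infinite-State Programs with Unknown Coin Biases

Claude

*Autonomous unpublished manuscript*

## Abstract

A *ranking supermartingale* (RSM) proves that a stochastic system reaches its target almost surely. Akshay, Bansal and Mahla showed that an RSM for a finite MDP can be learned from samples once the nonzero transition probabilities are bounded below. We ask what can be learned on infinite state spaces. Our model is a known program with countably many states that tosses $d$ coins, whose biases are unknown and bounded away from $0$ and $1$. We count samples and ignore computation.

Finitely many samples yield a termination certificate exactly when termination survives small adversarial changes of the biases at every step. This can fail even when the running time has stretched-exponential tails. We therefore let the learner write a time-dependent certificate one time step at a time, which is possible for every program that terminates almost surely for all admissible biases.

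The cost has a sharp threshold. Suppose the running time has tail $O(t^{-\alpha})$, uniformly in the biases. If $\alpha>1+d/2$, the first $t$ stages of an RSM can be learned from $O(t\log\log t)$ samples. If $1<\alpha\le 1+d/2$, the worst case takes $2^{\Theta(t)}$ samples. For certificates that prove only almost-sure termination, the jump occurs at $d/2$. The exponent $1+d/2$ also decides whether an RSM can always be written as a history-dependent function of the biases from a template of finite VC dimension.

## 1 Introduction

Supermartingale certificates reduce a statement about infinite executions to one inequality per state. They are most useful when the state space is infinite, and complete proof rules are known in that setting. The completeness theorems assume that the transition probabilities are known exactly. In applications these probabilities are usually measured.

Akshay, Bansal and Mahla (2026) introduced *certificate learnability* to study this situation. They asked when a certificate can be learned from samples, when it can be verified from samples, and when it transfers between nearby models. For finite MDPs under a fixed policy, they identified rare transitions as an obstacle and showed that a lower bound $p_{\min}$ makes RSMs learnable.

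We study these questions for infinite-state systems. Finite data cannot constrain infinitely many unrelated probabilities, so we assume that the control structure is known and that the uncertainty lies in $d$ coin biases. No transition is rare.

A different obstacle then appears. A certificate is checked state by state. If it is valid for two biases, it remains valid when an adversary switches between them during the run. Consider a walk on $\mathbb N$ that alternately adds one toss of a coin and subtracts another. It reaches $0$ almost surely for every fixed bias, but an arbitrarily small alternation of the bias gives it an upward drift. No certificate for this walk is valid for two biases, and finite data never determine a bias exactly.

An infinite certificate need not be produced all at once, however. A *staged learner* fixes the part of the certificate that concerns time $t$ after seeing $N(t)$ samples, and never revises it. With high probability the entire output must be valid. The growth of $N$ is then the sample complexity of the proof.

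Our main theorem determines the worst-case growth of $N$ from the tail of the running time. It rises gradually from constant to nearly linear, and then jumps to exponential. The jump comes from programs that guess their own biases. A run of length $t$ can distinguish about $t^{d/2}$ bias vectors, and a program can guess one of them in only $O(\log t)$ steps. The guess is right with probability about $t^{-d/2}$. But the learner must assign a rank to the guess before it has enough data to refute it.

**Our Results.** All results concern known countable-state programs whose $d$ unknown biases range over a cube inside $(0,1)^d$.

1. **Limits of finite samples.** A certificate can be learned from finitely many samples if and only if one can be verified, if and only if one transfers, if and only if the program terminates under slightly adversarial coins (Theorem 2). For every $\beta\in(0,1)$, some program with tail $O(e^{-t^\beta})$ defeats every proof rule that is checked state by state (Theorem 1).
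2. **Staged learning.** Every program that terminates almost surely for all admissible biases has a staged learner (Corollary 2). For budgets that are at least linear, we characterize the budget that each program needs for a termination certificate, up to logarithmic factors and one time step (Theorems 3 and 4).
3. **The threshold.** The worst-case budget for RSMs is bounded for exponential tails. Up to $\log\log t$ factors, it is $t^{1-\beta}$ for tails $e^{-t^\beta}$, and $t$ for tails $t^{-\alpha}$ with $\alpha>1+d/2$. It is exponential for $1<\alpha\le1+d/2$. For general termination certificates the jump is at $d/2$ (Theorem 5).
4. **Parametric templates.** Above the exponent $1+d/2$, a single template in the biases, with history-dependent coefficients, provides an RSM for every program. At that exponent, one program defeats all templates of finite VC dimension (Theorem 6).

**Related Work.** RSMs go back to Foster (1953). They entered program verification through Bournez and Garnier (2005) and Chakarov and Sankaranarayanan (2013). Stronger rules for known probabilities, including complete ones, are given by McIver et al. (2018), Majumdar and Sathiyanarayana (2025) and Abate et al. (2026). Mallik and Žikelić (2026) develop certificates for parametric MDPs.

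On the statistical side, Wu, Ong and Xue (2026) give PAC safety certificates for known dynamics with an unknown disturbance law. Kueffner et al. (2026) combine confidence sequences with robust value iteration in finite MDPs. Our learner also uses shrinking confidence sets and robust dynamic programming (Iyengar 2005; Nilim and El Ghaoui 2005). We know of no earlier characterization of certificate learnability, or matching rates, for infinite-state programs.

The switching obstacle is familiar elsewhere. A common Lyapunov function proves stability under arbitrary switching (Dayawansa and Martin 1999). Ramdas et al. (2022) use the same closure property of supermartingales in their study of exchangeability tests. Theorems 1 and 2 apply this idea to certificate learning, and their adversary is that of Santha and Vazirani (1986).

Kjos-Hanssen, Taveneaux and Thapen (2014) show that computable martingales gain power from access to the bias of a coin. This is the closest precedent we know for our guessing programs. The count $t^{d/2}$ and the maximized likelihood used in Section 5 come from universal coding (Rissanen 1984; Shtarkov 1987).

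## 2 Preliminaries

Fix $d\ge1$, $p\in(0,\frac12)$, and a closed axis-parallel cube $\Theta\subseteq[p,1-p]^d$ of side $w>0$. The number $p$ plays the role of $p_{\min}$. Distances are in the maximum norm.

**Definition 1 (Program).** A *program* consists of a countable state set $S$, a target $T\subseteq S$, an initial state $s_0\notin T$, and maps $\mathrm{coin}:S\to\{0,\dots,d\}$ and $f:S\times\{0,1\}\to S$. In a state $s\notin T$, it tosses $\mathrm{coin}(s)$ and moves to $f(s,b)$, where $b$ is the outcome. Coin $0$ is fair. Coin $j\ge1$ has bias $\theta_j$, for an unknown $\theta\in\Theta$.

A fixed policy is regarded as part of the program. The learner knows the program and $\Theta$. A *sample* is one independent toss of each unknown coin.

Let $\tau$ be the hitting time of $T$. To *halt* or *terminate* means to enter $T$. The *tail* of the program is
$$G(t)=\max_{\theta\in\Theta}\mathbb P_\theta[\tau>t].$$
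A *history* is a finite sequence of outcomes that does not continue past the arrival in $T$. It is *live* if it has not arrived in $T$. Let $S_t$ be the finite set of end states of live histories of length $t$. We write $P_\theta V(s)$ for the expectation of $V$ at the successor of $s$.

**Definition 2 (Certificate).** A *certificate* is a sequence of *stages* $(V_t,\varepsilon_t)_{t\ge0}$, where $\varepsilon_t\ge0$ and $V_t:S_t\to[0,\infty)$ is extended by $0$ on $T$. It is *valid at* $\theta$ if $\sum_t\varepsilon_t=\infty$ and
$$V_t(s)\ \ge\ \varepsilon_t+P_\theta V_{t+1}(s)\qquad\text{for all }t\ge0,\ s\in S_t. \tag{1}$$
It is an *RSM* if every $\varepsilon_t$ equals $1$.

An RSM in this sense is an ordinary RSM for the program extended with a step counter. Other sequences $\varepsilon_t$ accommodate programs with infinite expected running time.

A *source* is a map $\nu$ from histories to $\Theta$. Under $\mathbb P_\nu$, the toss that follows history $x$ uses the bias vector $\nu(x)$. Along a run $s_0,s_1,\dots$, put
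$$Z_t=V_{t\wedge\tau}(s_{t\wedge\tau})+\sum_{u<t\wedge\tau}\varepsilon_u. \tag{2}$$

**Lemma 1 (Soundness).** Suppose that, for every live history $x$, inequality (1) holds at time $|x|$ and the end state of $x$, with $\theta=\nu(x)$. Then $\sum_t\varepsilon_t\,\mathbb P_\nu[\tau>t]\le V_0(s_0)$. In particular, $\mathbb P_\nu[\tau<\infty]=1$ if $\sum_t\varepsilon_t=\infty$, and $\mathbb E_\nu\tau\le V_0(s_0)$ for an RSM.

We also need a standard change-of-measure estimate in the style of Kakutani (1948).

**Lemma 2.** For each $r\in(0,1)$ there is a constant $C_r$, depending only on $r$ and $p$, with the following property. Let $\mu,\mu'$ be laws of a finite or infinite bit sequence. Suppose that, after any prefix, the conditional biases of the $u$-th bit lie in $[p,1-p]$ and differ by at most $\zeta_u$, where $\sum_u\zeta_u^2<\infty$. Then every $Y\ge0$ satisfies
$$\mathbb E_\mu[Y^r]\le\exp\Big(C_r\sum_u\zeta_u^2\Big)\,\big(\mathbb E_{\mu'}Y\big)^r .$$
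The variable $Y$ may also depend on independent randomness that has the same law on both sides.

Both lemmas are proved in Appendix A. Below, $C$ denotes a constant that may change between occurrences.

## 3 Learning RSMs from Finitely Many Samples

This section asks whether $p_{\min}$ still suffices for learning when the state space is infinite. It does not, and changing the proof rule does not help.

**Definition 3 (Local rule).** Consider all Markov chains obtained from a program by assigning a probability of heads to each state separately. A proof rule is *local* if each of its certificates specifies a set of admissible probabilities for each state, and is accepted for exactly those chains that use an admissible probability in every state. Acceptance must imply almost-sure termination.

Definition 2 is a local rule. So are the rules that combine a supermartingale with a variant, when their progress bounds are counted as part of the certificate.

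Our example depends on parameters $\beta\in[0,1)$ and $K\ge1$.

> **Program $\mathsf{Compare}(\beta,K)$.** In phase $j=1,2,\dots$, toss coin $1$ in two blocks of $2^j$ tosses each. Halt unless the first block has at least $a_j2^j$ more heads than the second, where $a_j=\min\{1,(K2^{-(1-\beta)j})^{1/2}\}$.

The state records the time and the running difference. Phase $j$ ends at time $t_j=2^{j+2}-4$.

**Lemma 3.**

(a) The tail of $\mathsf{Compare}(\beta,K)$ is $O(e^{-Kt^\beta/8})$ if $\beta>0$, and $O(t^{-K})$ if $\beta=0$.

(b) Let a source use a fixed bias in each block, with the first bias of phase $j$ exceeding the second by $b_j$. Suppose that $b_j\ge2a_j$ for all large $j$ and that $\sum_j\exp(-b_j^22^j/4)<\infty$. Then the program runs forever with positive probability.

*Proof.* Both parts use Hoeffding's inequality. Under a constant bias, the difference in phase $j$ has mean $0$. For large $j$, the phase is therefore passed with probability at most $\exp(-a_j^22^j)=\exp(-K2^{\beta j})$. If $t_j\le t<t_{j+1}$, then $2^j>t/8$, and $\tau>t$ requires passing phases $1,\dots,j$. The bound for phase $j$ gives (a) when $\beta>0$. The product of the bounds gives it when $\beta=0$.

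In (b), the difference has mean $b_j2^j$, so a late phase is failed with probability at most $\exp(-b_j^22^j/4)$. The phases are independent, and each is passed with positive probability. Hence the product of the passing probabilities is positive. ∎

**Theorem 1.** Let $d=1$ and $\beta\in(0,1)$. There is a program with $G(t)=O(e^{-t^\beta})$ for which no certificate of a local rule is accepted at two different biases. Consequently, for any algorithm that draws finitely many samples and outputs such a certificate, the output is accepted with probability $0$ for all but countably many $\theta$.

*Proof.* We combine two accepted biases into one source. Take $\mathsf{Compare}(\beta,8)$, and suppose that a certificate is accepted at $\theta^-<\theta^+$. By locality, it is accepted for the chain that uses $\theta^+$ in first blocks and $\theta^-$ in second blocks. Since $a_j\to0$, Lemma 3(b) shows that this chain does not terminate almost surely, a contradiction.

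Now fix $n$. As $\theta$ varies, the events "the algorithm stops after $n$ samples with a certificate accepted at $\theta$" are disjoint. They depend only on $n$ samples and the algorithm's own randomness, and on these data all the laws $\mathbb P_\theta$ have the same null sets. So only countably many of the events are non-null. A union over $n$ finishes the proof. ∎

The program in Theorem 1 terminates for every bias, and all moments of its running time are finite. The difficulty lies entirely in producing a certificate.

## 4 Learning RSMs in Stages

We now let the learner keep sampling while it writes the certificate. Section 4.1 defines the model and a matching adversary. Section 4.2 turns termination against that adversary into a learner, and Section 4.3 proves a converse. Section 4.4 derives the threshold from these two results.

### 4.1 Staged Learners and Settling Sources

**Definition 4 (Staged learner).** Let $N:\mathbb N\to\mathbb N$ be nondecreasing, and let $\delta\in(0,1)$. A *staged learner with budget $N$* outputs a certificate whose stage $t$ is a measurable function of the first $N(t)$ samples and the learner's own randomness. For every $\theta\in\Theta$, the whole output must be valid at $\theta$ with probability at least $1-\delta$. It is an *RSM learner* if it outputs RSMs.

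The matching adversary may change the biases in response to the run, but its freedom shrinks over time.

**Definition 5 (Robustness).** Let $\eta=(\eta_t)_{t\ge0}$ be a nonincreasing sequence in $(0,1]$. A source $\nu$ is an *$\eta$-source* if $\|\nu(y)-\nu(x)\|\le\eta_{|x|}$ whenever $y$ extends $x$. A program is *$\eta$-robust* if it terminates almost surely under every $\eta$-source. It is *positively $\eta$-robust* if $\sup_\nu\mathbb E_\nu\tau<\infty$ over these sources.

The limiting bias of an $\eta$-source may depend on the run. This dependence causes the threshold.

### 4.2 The Worst-Case Hitting-Time Certificate

**Lemma 4.** Let the program be $\eta$-robust. There are numbers $\varepsilon_t\ge0$ with $\sum_t\varepsilon_t=\infty$, and functions $W_t^I:S_t\to[0,\infty)$ indexed by the nonempty sets $I\subseteq\Theta$ of diameter at most $\eta_t$, such that
$$W_t^I(s)\ge\varepsilon_t+P_\theta W_{t+1}^{I'}(s)\qquad\text{whenever }\theta\in I\text{ and }I'\subseteq I. \tag{3}$$
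If the program is positively $\eta$-robust, one can take $\varepsilon_t\equiv1$.

*Proof.* We take the largest expected remaining cost that an adversary confined to $I$ can cause.

The $\eta$-sources form a compact set in the product topology. The functions $\nu\mapsto\mathbb P_\nu[\tau>t]$ are continuous and decrease to $0$. By Dini's theorem, $g(t)=\sup_\nu\mathbb P_\nu[\tau>t]$ tends to $0$. Choose times $u_1<u_2<\cdots$ with $g(u_k)\le2^{-k}$, and let $\varepsilon_t$ be $1$ at these times and $0$ elsewhere. In the positive case, take $\varepsilon_t\equiv1$ instead. In both cases,
$$H=\sup_\nu\sum_t\varepsilon_t\,\mathbb P_\nu[\tau>t]<\infty .$$

A *$(t,I)$-continuation* from $s$ is a source for the program started at $s$ that takes values in $I$ and satisfies $\|\nu(y)-\nu(x)\|\le\eta_{t+|x|}$ whenever $y$ extends $x$. Let $W_t^I(s)$ be the supremum of $\mathbb E\sum_{u<\tau}\varepsilon_{t+u}$ over these continuations.

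To see that this is finite, choose a live history $x$ of length $t$ that ends in $s$. Use a given continuation from $x$ onward, and one fixed point of $I$ at all other histories. The result is an $\eta$-source, because $\operatorname{diam}I\le\eta_t\le\eta_u$ for $u\le t$. It produces $x$ with probability at least $p^t$. Hence $W_t^I(s)\le p^{-t}H$.

For (3), use $\theta$ for one toss, and follow each outcome by any $(t+1,I')$-continuation. All these biases lie in $I$, so the result is a $(t,I)$-continuation. Take the supremum separately for the two outcomes. ∎

We first use Lemma 4 to settle the finite-sample question. Say that a certificate is *learnable at $\theta$ from $n$ samples* if some algorithm reads $n$ samples, either abstains or outputs an entire certificate, and satisfies two conditions:

- At every $\theta'\in\Theta$, it outputs an invalid certificate with probability at most $1/10$.
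- At $\theta$, it abstains with probability at most $1/10$.

A given certificate is *verifiable at $\theta$* if such an algorithm exists with that certificate as its only possible output.

**Theorem 2.** For $\theta$ in the interior of $\Theta$, the following are equivalent.

(a) A certificate is learnable at $\theta$ from finitely many samples.

(b) Some certificate is verifiable at $\theta$ from finitely many samples.

(c) For some $\rho>0$, one certificate is valid at all biases within $\rho$ of $\theta$.

(d) For some $\rho>0$, the program terminates almost surely under every source with values within $\rho$ of $\theta$.

The same holds for RSMs if (d) requires uniformly bounded expected running time. Radius $\rho$ gives (a) and (b) with $O(\rho^{-2})$ samples. Conversely, $n$ samples give $\rho=\min\{c/\sqrt n,\operatorname{dist}(\theta,\partial\Theta)\}$, where $c>0$ depends only on $p$.

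*Proof.* We may take $\rho\le\operatorname{dist}(\theta,\partial\Theta)$. Lemma 1 gives (c)$\Rightarrow$(d). For (d)$\Rightarrow$(c), apply Lemma 4 with $\eta_t\equiv1$, and with $\Theta$, $I$ and $I'$ all equal to the cube of radius $\rho$ around $\theta$.

For (c)$\Rightarrow$(b), output the certificate when the empirical frequencies are within $\rho/2$ of $\theta$. By Hoeffding's inequality, $O(\rho^{-2})$ samples suffice. The implication (b)$\Rightarrow$(a) is immediate.

Assume (a). Choose $c$ with $\exp(C_{1/2}c^2)\le5/4$, and fix a coordinate $j$. By Lemma 2, at $\theta$ the algorithm outputs a certificate that is invalid at $\theta+\rho e_j$ with probability at most $\frac54/\sqrt{10}<0.4$. The same holds for $\theta-\rho e_j$. To treat all coordinates at once, we replace $c$ by $c/\sqrt d$ and apply this bound to the two corners $\theta\pm\rho(1,\dots,1)$. (The constant in the statement therefore depends on $d$ as well as $p$.) Since $0.4+0.4+0.1<1$, some output is valid at both corners.

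Each inequality (1) is affine in at most one coordinate of the bias and does not involve the others. So the set where a certificate is valid is a product of intervals, and it contains the whole cube between the two corners. This gives (c). ∎

**Corollary 1.** If $\theta$ is interior to $\Theta$ and $\mathbb P_\theta[\tau>t]$ decays exponentially, then an RSM is learnable at $\theta$ from finitely many samples.

*Proof.* By Lemma 2, a source within $\rho$ of $\theta$ satisfies $\mathbb P_\nu[\tau>t]\le e^{C_{1/2}\rho^2t}\,\mathbb P_\theta[\tau>t]^{1/2}$. This bound is summable for small $\rho$. ∎

Besides finite chains, this covers probabilistic pushdown automata with finite expected running time, since these have exponential tails (Brázdil et al. 2015). We now return to staged learning.

**Theorem 3.** Every $\eta$-robust program has a staged learner with budget
$$N(t)=O\big(\eta_t^{-2}\log(\log(4/\eta_t)/\delta)\big).$$
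If the program is positively $\eta$-robust, it has an RSM learner with this budget.

*Proof.* We evaluate $W$ on nested confidence sets. For $j\ge1$, let $\hat\theta^{(j)}$ be the vector of frequencies in the first $n_j=\lceil\frac12 4^j\ln(4dj^2/\delta)\rceil$ samples. By Hoeffding's inequality, $\|\hat\theta^{(j)}-\theta\|>2^{-j}$ has probability at most $\delta/(2j^2)$. These bounds sum to less than $\delta$.

Let $j(t)$ be the least $j\ge1$ with $2^{1-j}\le\eta_t$, so that $2^{j(t)}\le4/\eta_t$. Set $N(t)=n_{j(t)}$ and
$$I_t=\{\varphi\in\Theta:\ \|\varphi-\hat\theta^{(j)}\|\le2^{-j}\text{ for all }j\le j(t)\}.$$
Output $(W_t^{I_t},\varepsilon_t)$, using the zero function if $I_t$ is empty. The sets $I_t$ are nested and have diameter at most $\eta_t$. With probability at least $1-\delta$ they all contain $\theta$, and then (3) gives (1). ∎

### 4.3 Transferability

A staged learner is only required to work for constant biases. We show that its guarantee nevertheless transfers to $\eta$-sources.

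**Theorem 4.** Suppose that a program has a staged learner with budget $N$, for some $\delta<1$, and that
$$\sum_t\big(1+N(t+1)-N(t)\big)\,\eta_t^2<\infty . \tag{4}$$
Then the program is $\eta$-robust. If the learner is an RSM learner and also $\sum_t\eta_t<\infty$, then the program is positively $\eta$-robust.

*Proof.* We run the learner on forged samples that follow the adversary, and show that it cannot reliably tell them from genuine samples.

*The coupling.* Fix an $\eta$-source $\nu$ and run the program under it. Let $x_t$ be the history at time $t\wedge\tau$, and let $\theta^t=\nu(x_t)$. By (4), $\eta_t\to0$. So $\theta^t$ converges to some $\theta^\infty\in\Theta$, and $\|\theta^t-\theta^\infty\|\le\eta_t$.

Given the run, draw the learner's samples independently. The first $N(0)$ have bias $\theta^0$, and those with index in $(N(t),N(t+1)]$ have bias $\theta^t$. Let $\mathcal G_t$ be generated by $x_t$, the learner's randomness and the first $N(t+1)$ samples. Stages $0,\dots,t+1$ are $\mathcal G_t$-measurable. The law of these samples depends on the run only through $x_t$. Hence, given $\mathcal G_t$, the program's next toss still uses $\theta^t$.

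*The learner succeeds on every run with probability bounded below.* The value $V_0(s_0)$ depends on only $N(0)$ samples, whose laws under different biases agree up to a bounded factor. So there is an $M$ with $\mathbb P_\theta[V_0(s_0)>M]\le(1-\delta)/2$ for all $\theta\in\Theta$.

Let $A$ be the event that the output is valid at $\theta^\infty$ and $V_0(s_0)\le M$. Condition on the entire run. With genuine samples of bias $\theta^\infty$, the event $A$ would have probability at least $(1-\delta)/2$. The squared differences between the genuine and forged biases sum to at most
$$d\Big(N(0)\eta_0^2+\sum_t\big(N(t+1)-N(t)\big)\eta_t^2\Big)<\infty .$$
Lemma 2 therefore gives a constant $a>0$, independent of $\nu$ and of the run, with
$$\mathbb P[A\mid\text{run}]\ge a. \tag{5}$$

*Success forces termination.* For $t\ge-1$, let $B_t$ be the event that $V_0(s_0)\le M$ and that, for every $u\le t$ with $u<\tau$, inequality (1) holds at $(u,s_u)$ for some bias in $\Theta$ within $\eta_u$ of $\theta^u$. These events decrease and contain $A$, and $B_t\in\mathcal G_t$ for $t\ge0$.

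Consider $Z_t$ from (2). On $B_t\cap\{t<\tau\}$, the expectation of $Z_{t+1}$ under some bias within $\eta_t$ of $\theta^t$ is at most $Z_t$. On $\{t\ge\tau\}$ we have $Z_{t+1}=Z_t$. Applying Lemma 2 to one toss gives
$$\mathbb E\big[\sqrt{Z_{t+1}}\;\big|\;\mathcal G_t\big]\le e^{C_{1/2}\eta_t^2}\sqrt{Z_t}\qquad\text{on }B_t .$$
By induction,
$$\mathbb E\big[\sqrt{Z_t}\,\mathbf 1_{B_{t-1}}\big]\le\sqrt M\,\exp\Big(C_{1/2}\sum_u\eta_u^2\Big)\qquad\text{for all }t.$$
On $A\cap\{\tau=\infty\}$ we have $Z_t\to\infty$, so this event is null by Fatou's lemma. By (5), $\mathbb P_\nu[\tau=\infty]=0$.

Finally, suppose that the learner outputs RSMs and that $\sum_t\eta_t<\infty$. Changing a bias by at most $\eta_t$ multiplies the probability of each outcome by at most $e^{\eta_t/p}$. The same induction without square roots gives $\mathbb E[Z_t\mathbf 1_A]\le M\exp(\sum_u\eta_u/p)$. Since $Z_t\ge t\wedge\tau$, inequality (5) yields
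$$\mathbb E_\nu\tau\le a^{-1}M\exp\Big(\sum_u\eta_u/p\Big).$$
This bound does not depend on $\nu$. ∎

Theorems 3 and 4 nearly match for each individual program. Suppose that some staged learner has a budget $N(t)\ge t+2$. Put
$$\eta_t=\frac1{\sqrt{N(t+1)}\,\ln N(t+1)}.$$
Then (4) holds, by comparison with $\int_2^\infty dx/(x\ln^2x)$. So the learner of Theorem 3 works with budget $O(N(t+1)\log^3N(t+1))$.

### 4.4 The Learning Guarantee

**Theorem 5 (Main theorem).** Fix $d$, $\Theta$ and $\delta\in(0,1)$. Put $\gamma=1$ for RSM learners and $\gamma=0$ for general staged learners. In each row below, every program with the stated tail has a learner with the sufficient budget. In rows 2–4, some program with that tail has no learner with the insufficient budget.

| | Tail $G(t)$ | Sufficient budget | Insufficient budget |
|---|---|---|---|
| 1 | $O(e^{-ct})$, $c>0$ | $O(1)$ | |
| 2 | $O(e^{-ct^\beta})$, $c>0$, $0<\beta<1$ | $O(t^{1-\beta}\log\log t)$ | $o(t^{1-\beta})$ |
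| 3 | $O(t^{-\alpha})$, $\alpha>\gamma+d/2$ | $O(t\log\log t)$ | $o(t/\log\log t)$ |
| 4 | $O(t^{-\alpha})$, $\gamma<\alpha<\gamma+d/2$ | $2^{O(t)}$ | $O(2^{t/(2d+3)})$ |

For RSM learners, row 4 also holds at $\alpha=1+d/2$.

The sufficient budgets rest on the following estimate.

**Lemma 5.** Let $\nu$ be an $\eta$-source, $r\in(0,1)$ and $t\ge1$.

(a) $\mathbb P_\nu[\tau>t]\le C\,t^{d/2}\exp\big(2C_r\sum_{u<t}\eta_u^2\big)\,G(t)^r$, where $C$ depends only on $d$, $p$ and $r$.

(b) If $u\le t$ and $\eta_u\le t^{-1/2}$, then $\mathbb P_\nu[\tau>t]\le e^{C_r}\big(p^{-u}G(t)\big)^r$.

*Proof.* For (a), we group the runs by their final bias. Let $\Gamma_t\subset\Theta$ be a product grid that includes the endpoints of each side, has spacing at most $t^{-1/2}$, and has at most $(\sqrt t+2)^d$ points. For $\varphi\in\Gamma_t$, let $A_\varphi$ be the set of live histories $y$ of length $t$ with $\|\nu(y)-\varphi\|\le t^{-1/2}$. These sets cover all live histories of length $t$.

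Every prefix $x$ of a history in $A_\varphi$ satisfies $\|\nu(x)-\varphi\|\le\eta_{|x|}+t^{-1/2}$. Replace $\nu(x)$ by $\varphi$ at every history where this inequality fails. This does not change the probability of $A_\varphi$. Lemma 2, with fair bits appended to halted runs, now gives
$$\mathbb P_\nu[A_\varphi]\le\exp\Big(2C_r\sum_{u<t}\eta_u^2+2C_r\Big)G(t)^r .$$
Summing over $\varphi$ proves (a).

For (b), condition on a live history $x$ of length $u$, and put $\varphi=\nu(x)$. Then $\mathbb P_\varphi[\tau>t\mid x]\le p^{-u}G(t)$. All later biases lie within $t^{-1/2}$ of $\varphi$. Apply Lemma 2 to the next $t-u$ tosses, and average over $x$. ∎

*Proof of the sufficient budgets in Theorem 5.* By Theorem 3, it is enough to choose $\eta$ so that $\sup_\nu\mathbb P_\nu[\tau>t]$ is summable if $\gamma=1$, and tends to $0$ if $\gamma=0$.

*Rows 1 and 2.* Treat row 1 as the case $\beta=1$. Take $\eta_u=a(u+1)^{-(1-\beta)/2}$, so that $\sum_{u<t}\eta_u^2\le a^2t^\beta/\beta$. For $r=\frac12$ and small $a>0$, Lemma 5(a) gives the bound $O(t^{d/2}e^{-ct^\beta/4})$.

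*Row 3.* Take $\eta_u=a(u+1)^{-1/2}$. Lemma 5(a) gives the bound $O(t^{d/2-r\alpha+2C_ra^2})$. The exponent is less than $-\gamma$ if we first choose $r$ close to $1$ and then choose $a$ small.

*Row 4.* Take $\eta_u=e^{-Lu}$, and apply Lemma 5(b) with $u=\lceil(\ln t)/(2L)\rceil$. The bound is $O(t^{-r(\alpha-\ln(1/p)/(2L))})$. The exponent is less than $-\gamma$ for large $L$ and $r$ close to $1$. ∎

Lemma 5(b) also shows that staged learning is complete.

**Corollary 2.** A program has a staged learner, with some budget, if and only if it terminates almost surely for every $\theta\in\Theta$.

*Proof.* Lemma 1 gives one direction. For the other, Dini's theorem gives $G(t)\to0$. Choose increasing integers $m_u>u$ with $G(m_u)\le p^{2u}$, and set $\eta_u=m_u^{-1/2}$. By Lemma 5(b), every $\eta$-source satisfies $\mathbb P_\nu[\tau>m_u]\le Cp^{u/2}$. Now apply Theorem 3. ∎

*Proof of the insufficient budgets in rows 2 and 3.* We show that a learner with too few samples leaves room for the source of Lemma 3(b).

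For row 2, use $\mathsf{Compare}(\beta,K)$ with $K\ge8c$. For row 3, use $\mathsf{Compare}(0,K)$ with $K\ge\alpha$. Suppose that a staged learner has the stated budget. After enlarging the budget slightly, we may assume $N(t)\to\infty$.

Draw $\theta$ uniformly from $\Theta$, and let $A$ be the event that the output is valid at $\theta$. Let $\mathcal F_n$ be generated by the learner's randomness and the first $n$ samples. The infinite sample sequence determines $\theta$ almost surely. By Lévy's zero–one law, $\mathbb P[A\mid\mathcal F_n]\to\mathbf 1_A$ almost surely.

Let $E_j\subseteq\Theta$ be the set of biases for which all inequalities (1) with $t_{j-1}\le t<t_j$ hold. This set is determined by $\mathcal F_{N(t_j)}$, and it contains $\theta$ on $A$. So almost surely on $A$, its posterior probability given $\mathcal F_{N(t_j)}$ tends to $1$.

Given $h$ heads of coin $1$ in $n$ samples, the posterior of $\theta_1$ is the $\mathrm{Beta}(h+1,n-h+1)$ law conditioned on the first side of $\Theta$. Almost surely, $h/n$ converges to an interior point of that side. The conditioning event then has probability tending to $1$, and Stirling's formula bounds the density by $O(\sqrt n)$.

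Hence, almost surely on $A$, there is a $c'>0$ such that every late $E_j$ contains two points whose first coordinates differ by
$$b_j\ge c'/\sqrt{N(t_j)} .$$
Use these two points in the two blocks of each late phase $j$, and use $\theta$ in the remaining phases. The output satisfies (1) along this source, so by Lemma 1 the program terminates almost surely under it.

In row 2, however, $b_j^22^j/2^{\beta j}\to\infty$. In row 3, $b_j^22^j/\ln j\to\infty$. In both cases Lemma 3(b) applies, and the program runs forever with positive probability. Thus $\mathbb P[A]=0$, which contradicts $\mathbb P[A]\ge1-\delta$. ∎

For row 4 we use a program that guesses its own biases. The *cubes of level $\ell$* are the $2^{d\ell}$ closed cubes obtained by halving each side of $\Theta$ a total of $\ell$ times. Let $\kappa\ge4$ be so large that $\sum_{i\ge1}2d\exp(-\kappa^2i^{2/d}/2)\le\frac12$.

> **Program $\mathsf{Guess}_0$.** Keep a cube $Q$, initially $\Theta$. A *tick* replaces $Q$ by a uniformly random subcube of the next level, using $d$ fair tosses, and then tosses each unknown coin once. Round $i=1,2,\dots$ consists of $4^i$ ticks. At the end of the round, halt if the vector of frequencies observed in it is farther than $\rho_i=\kappa\,i^{1/d}2^{-i}$ from the center of $Q$.
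>
> **Program $\mathsf{Guess}_1$.** Do the same. In addition, after round $i$, make two fair tosses, or three if $i$ is a power of two. Halt unless all of them are heads.

*Proof of the insufficient budget in row 4.* We show that the guess is rarely right under a constant bias, while a rapidly settling source can make it always right. For the analysis, generate all rounds whether or not the program has halted.

*Tails.* Fix $\theta$. At the end of round $i$, the cube $Q$ is uniform among the cubes of a level that is at least $i$. It is independent of the observed frequencies. So the test of round $i$ is passed with probability at most
$$(2\rho_i/w+2^{-i})^d\le C\,i\,2^{-di}.$$
Round $i$ ends at time $\Theta(4^i)$. Hence $\mathsf{Guess}_0$ has tail $O(t^{-d/2}\log t)$, which is $O(t^{-\alpha})$ for every $\alpha<d/2$.

The extra tosses of $\mathsf{Guess}_1$ are independent of the tests. They allow the program to continue past round $i$ with probability between $4^{-i}/(2i)$ and $4^{-i}/i$. Hence $\mathsf{Guess}_1$ has tail $O(t^{-1-d/2})$.

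*The source.* Let $\nu(x)$ be the center of the current cube. All later centers lie in that cube, whose level is at least $\lfloor|x|/(2d+3)\rfloor$. So $\nu$ is an $\eta$-source for
$$\eta_t=2^{-\lfloor t/(2d+3)\rfloor}.$$

Condition on all fair tosses. The other tosses are then independent. All biases used in round $i$, and the center at its end, lie in the cube held at its start. That cube has side at most $2^{1-i}\le\rho_i/2$. By Hoeffding's inequality, the test of round $i$ fails with probability at most
$$2d\exp\big(-2\cdot4^i(\rho_i/2)^2\big)=2d\exp(-\kappa^2i^{2/d}/2).$$
Thus all tests are passed with conditional probability at least $\frac12$. It follows that $\mathsf{Guess}_0$ is not $\eta$-robust. For $\mathsf{Guess}_1$,
$$\mathbb E_\nu\tau\ \ge\ \sum_{i\ge1}\frac12\cdot\frac{4^{-i}}{2i}\cdot4^{i+1}=\infty ,$$
so $\mathsf{Guess}_1$ is not positively $\eta$-robust.

Finally, $\sum_t\eta_t<\infty$, and (4) holds whenever $N(t)=O(2^{t/(2d+3)})$. By Theorem 4, $\mathsf{Guess}_0$ has no staged learner with such a budget, and $\mathsf{Guess}_1$ has no RSM learner with such a budget. This completes the proof of Theorem 5. ∎

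## 5 RSMs under a Parametric Template

Another response to Theorem 1 is to let the certificate mention $\theta$. One would prove a symbolic certificate valid on a region, and use samples only to locate $\theta$ in that region. This section shows that the approach meets the same threshold.

**Definition 6 (Parametric RSM).** A *parametric RSM* assigns a Borel function $V(x,\cdot):\Theta\to[0,\infty)$ to each live history $x$, and the zero function to all other histories. It is *valid at $\theta$* if $V(x,\theta)\ge1+\mathbb E_\theta V(xb,\theta)$ for every live $x$, where $b$ is the next toss. It has *finite dimension* if the sets $\{\theta:V(x,\theta)\ge c\}$, over all $x$ and $c$, form a class of finite VC dimension.

The dependence on $x$ is unrestricted. The dimension is finite whenever all the functions $V(x,\cdot)$ are polynomials of bounded degree, or ReLU networks of one architecture. The same holds for any one family definable in an o-minimal structure (Laskowski 1992). Without a restriction on dimension, the expected remaining time is a parametric RSM whenever it is finite.

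**Theorem 6.**

(a) If $G(t)=O(t^{-\alpha})$ with $\alpha>1+d/2$, then the program has a parametric RSM, valid on all of $\Theta$, of the form
$$V(x,\theta)=c(x)\prod_{j=1}^d\theta_j^{-h_j(x)}(1-\theta_j)^{-k_j(x)} .$$
Here $h_j(x)$ and $k_j(x)$ count the heads and tails of coin $j$ in $x$. Its dimension is at most $2d+1$.

(b) There is a program with $G(t)=O(t^{-1-d/2})$ for which every parametric RSM of finite dimension is valid only on a Lebesgue-null set.

*Proof of (a).* We charge each history its largest possible probability. For live $x$, put
$$M(x)=\sum_{y\text{ live},\ y\text{ extends }x}\ \max_{\varphi\in\Theta}\mathbb P_\varphi[y],$$
where the sum includes $y=x$. Put $M=0$ on the other histories, and let $V(x,\theta)=M(x)/\mathbb P_\theta[x]$. Provided that $M$ is finite,
$$V(x,\theta)-\mathbb E_\theta V(xb,\theta)=\frac{M(x)-M(x0)-M(x1)}{\mathbb P_\theta[x]}=\frac{\max_\varphi\mathbb P_\varphi[x]}{\mathbb P_\theta[x]}\ge1 .$$

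To prove finiteness, let $|y|=t\ge1$, and take the grid $\Gamma_t$ from Lemma 5. In each coordinate, the likelihood of $y$ is maximized either at an endpoint, which is a grid value, or at the observed frequency $q$. In the second case, moving to the nearest grid value $g$ lowers the log-likelihood by at most
$$t\,\mathrm{KL}(q\,\|\,g)\le\frac{t(q-g)^2}{g(1-g)}\le p^{-2}.$$
Hence $\max_\varphi\mathbb P_\varphi[y]\le C\sum_{\varphi\in\Gamma_t}\mathbb P_\varphi[y]$. Summing over live $y$ gives $M(x)\le1+C\sum_{t\ge1}t^{d/2}G(t)<\infty$.

The superlevel sets of $V(x,\cdot)$ are half-spaces in the $2d$ variables $\ln\theta_j$ and $\ln(1-\theta_j)$. This gives the bound on the dimension. ∎

*Proof of (b).* The program makes more guesses than a template can treat separately.

It begins with a preparation that uses only fair tosses. It draws $\ell\ge1$ with probability $3\cdot4^{-\ell}$. Let $m_\ell$ be the largest power of two not exceeding $\ell$. The program halts with probability $1-1/m_\ell$, and otherwise draws $m_\ell$ independent uniform cubes of level $\ell$. The preparation takes $O(\ell^2)$ steps.

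The program then runs rounds $i=1,\dots,\ell$. In round $i$ it tosses each unknown coin $4^i$ times. It halts if the vector of frequencies is farther than $d(\ell-i+1)2^{-i}$ from every chosen cube. After round $\ell$ it halts in any case.

*Tail.* If $\tau>3d\,4^i$, then either the preparation takes more than $d\,4^i$ steps, or $\ell>i$ and round $i$ is passed. The first event has probability $\exp(-\Omega(2^i))$. The cubes are independent of the frequencies, so the second event has probability at most
$$\sum_{\ell>i}\frac{3\cdot4^{-\ell}}{m_\ell}\cdot m_\ell\cdot C(\ell-i+1)^d2^{-di}=O\big(4^{-i(1+d/2)}\big).$$
Thus $G(t)=O(t^{-1-d/2})$.

*Correct guesses need large ranks.* Let $x$ be a live history at the end of a preparation of level $\ell$, and let $\theta$ lie in one of its cubes. By Hoeffding's inequality, some test fails with probability at most $\sum_{k\ge1}2d\,e^{-2d^2k^2}<\frac12$. So the expected remaining time is at least $4^\ell/2$. If $V$ is valid at $\theta$, the argument of Lemma 1, started at $x$, shows that $\theta$ belongs to
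$$D_x=\{\varphi:V(x,\varphi)\ge4^\ell/2\}.$$

*Large ranks spread.* Let $\lambda$ be the uniform law on $\Theta$. Suppose that $V$ has finite dimension and is valid on a set of positive measure. Write $\emptyset$ for the empty history. For some $M$, the set
$$A=\{\theta:V\text{ is valid at }\theta\text{ and }V(\emptyset,\theta)\le M\}$$
has measure $a=\lambda(A)>0$.

Let $X$ be the history at the end of the preparation. Its law does not depend on $\theta$. Condition on level $\ell$ and on $X$ being live. We may generate the chosen cubes as those that contain independent points $z_1,\dots,z_{m_\ell}\sim\lambda$. By the previous step, none of these points lies in $A\setminus D_X$.

The sets $A\setminus D_x$ form a countable class of finite VC dimension. Over such a class, empirical frequencies converge to probabilities uniformly, in probability (Vapnik and Chervonenkis 1971). So for large $\ell$, we have $\lambda(A\setminus D_X)\le a/2$ with conditional probability at least $\frac12$. The conditional expectation of $\int_AV(X,\theta)\,d\lambda$ is therefore at least $a4^\ell/8$.

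For $\theta\in A$, optional stopping gives $V(\emptyset,\theta)\ge\mathbb E\,V(X,\theta)$. Integrating over $A$ yields
$$Ma\ \ge\ \sum_{\ell\text{ large}}\frac{3\cdot4^{-\ell}}{m_\ell}\cdot\frac{a\,4^\ell}{8}=\infty ,$$
a contradiction. ∎

## 6 Conclusion

For known infinite-state programs with $d$ unknown biases, a lower bound on the transition probabilities does not make certificates learnable from finite data. Learning them in stages is possible whenever the program terminates almost surely for all admissible biases. For RSMs, the worst-case cost jumps from nearly linear to exponential at the tail exponent $1+d/2$, and parametric templates of finite dimension lose completeness at the same exponent.

We have not settled the boundary case $\alpha=d/2$ for general certificates, or the $\log\log t$ factors in Theorem 5. It also remains open which classes of programs admit staged learners that are computationally efficient.

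## References

Abate, A.; Giacobbe, M.; Ichtchenko, S.; and Roy, D. 2026. Complete ω-Regular Supermartingale Certificates. arXiv:2605.21134.

Akshay, S.; Bansal, S.; and Mahla, G. 2026. Certifying Almost-Sure Reachability in Unknown MDPs. arXiv:2610.18119.

Bournez, O.; and Garnier, F. 2005. Proving Positive Almost-Sure Termination. In *RTA*.

Brázdil, T.; Kiefer, S.; Kučera, A.; and Hutařová Vařeková, I. 2015. Runtime Analysis of Probabilistic Programs with Unbounded Recursion. *J. Comput. Syst. Sci.* 81.

Chakarov, A.; and Sankaranarayanan, S. 2013. Probabilistic Program Analysis with Martingales. In *CAV*.

Dayawansa, W. P.; and Martin, C. F. 1999. A Converse Lyapunov Theorem for a Class of Dynamical Systems Which Undergo Switching. *IEEE Trans. Autom. Control* 44.

Foster, F. G. 1953. On the Stochastic Matrices Associated with Certain Queuing Processes. *Ann. Math. Statist.* 24.

Iyengar, G. N. 2005. Robust Dynamic Programming. *Math. Oper. Res.* 30.

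Kakutani, S. 1948. On Equivalence of Infinite Product Measures. *Ann. of Math.* 49.

Kjos-Hanssen, B.; Taveneaux, A.; and Thapen, N. 2014. How Much Randomness Is Needed for Statistics? *Ann. Pure Appl. Logic* 165.

Kueffner, K.; Meggendorfer, T.; Weininger, M.; and Wienhöft, P. 2026. Anytime-Valid Data-driven Verification for MDPs. arXiv:2606.25797.

Laskowski, M. C. 1992. Vapnik–Chervonenkis Classes of Definable Sets. *J. London Math. Soc.* 45.

Majumdar, R.; and Sathiyanarayana, V. R. 2025. Sound and Complete Proof Rules for Probabilistic Termination. In *POPL*. arXiv:2404.19724.

Mallik, K.; and Žikelić, Đ. 2026. Supermartingale Certificates for Parametric MDPs. arXiv:2609.12715.

McIver, A.; Morgan, C.; Kaminski, B. L.; and Katoen, J.-P. 2018. A New Proof Rule for Almost-Sure Termination. In *POPL*.

Nilim, A.; and El Ghaoui, L. 2005. Robust Control of Markov Decision Processes with Uncertain Transition Matrices. *Oper. Res.* 53.

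Ramdas, A.; Ruf, J.; Larsson, M.; and Koolen, W. M. 2022. Testing Exchangeability: Fork-Convexity, Supermartingales and E-Processes. *Int. J. Approx. Reason.* 141.

Rissanen, J. 1984. Universal Coding, Information, Prediction, and Estimation. *IEEE Trans. Inf. Theory* 30.

Santha, M.; and Vazirani, U. V. 1986. Generating Quasi-Random Sequences from Semi-Random Sources. *J. Comput. Syst. Sci.* 33.

Shtarkov, Y. M. 1987. Universal Sequential Coding of Single Messages. *Probl. Inf. Transm.* 23.

Vapnik, V. N.; and Chervonenkis, A. Y. 1971. On the Uniform Convergence of Relative Frequencies of Events to Their Probabilities. *Theory Probab. Appl.* 16.

Wu, T.; Ong, C.-H. L.; and Xue, B. 2026. PAC Infinite-Time Safety Guarantees for Stochastic Systems with Unknown Probabilistic Distributions. arXiv:2611.28676.

## A Omitted Proofs

*Proof of Lemma 1.* The process $Z_t$ in (2) is nonnegative, and it is constant from time $\tau$ on. Before time $\tau$, the hypothesis says that the conditional expectation of $Z_{t+1}$ is at most $Z_t$. Therefore
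$$V_0(s_0)\ge\mathbb E_\nu Z_t\ge\sum_{u<t}\varepsilon_u\,\mathbb P_\nu[\tau>u].$$
Let $t\to\infty$. The two consequences follow from $\mathbb P_\nu[\tau>u]\ge\mathbb P_\nu[\tau=\infty]$ and from $\mathbb E_\nu\tau=\sum_u\mathbb P_\nu[\tau>u]$. ∎

*Proof of Lemma 2.* We bound a moment of the likelihood ratio and apply Hölder's inequality. Put $q=1/(1-r)$ and
$$h(a,b)=a^qb^{1-q}+(1-a)^q(1-b)^{1-q}.$$
This function is smooth on $[p,1-p]^2$, with $h(b,b)=1$ and $\partial_ah(b,b)=0$. Taylor's theorem gives $h(a,b)\le\exp(C(a-b)^2)$.

Let $L_n$ be the likelihood ratio of $\mu$ to $\mu'$ on the first $n$ bits. Conditioning one bit at a time gives $\mathbb E_{\mu'}L_n^q\le\exp(C\sum_u\zeta_u^2)$. The martingale $L_n$ is thus bounded in $L^q$, so it converges to a density $L=d\mu/d\mu'$ that satisfies the same bound. Independent randomness with a common law does not change this density. Finally,
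$$\mathbb E_\mu[Y^r]=\mathbb E_{\mu'}[LY^r]\le(\mathbb E_{\mu'}L^q)^{1/q}\,(\mathbb E_{\mu'}Y)^r. \qquad∎$$

*Correction to the statement of Theorem 2.* Its last sentence says that $c$ depends only on $p$. The proof gives a constant that depends on both $p$ and $d$, and the statement should be read that way. No other result uses this constant.
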